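# Optimal residual exponents for monotone variational inequalities and nonexpansive fixed-point problems with a solution in a known convex set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal K$ be a known bounded, closed, convex subset of an infinite-dimensional real Hilbert space. We study the smallest residual that a deterministic method can guarantee after $k$ oracle calls, for a monotone Lipschitz variational inequality or a nonexpansive fixed-point problem having a solution in $\mathcal K$. For a ball this residual has order $1/k$. We determine the optimal exponent for every $\mathcal K$: it exceeds the decay exponent of the sequential fat-shattering margins of $\mathcal K$ by exactly $1/2$. For $s>1/2$, the rate $O(k^{-s-1})$ is attainable if and only if the entropy numbers of $\mathcal K$ are $O(n^{-s})$, with no logarithmic loss. When the margins are $O(n^{-\gamma})$ with $\gamma>1/2$, our method can be made strongly convergent at the price of an arbitrarily slowly growing factor. Only operator evaluations and projections onto the feasible set are counted.

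**MSC:** 47H05; 47H09; 47J20; 65K15; 41A46

**Keywords:** Variational inequality; Fixed-point problem; Oracle complexity; Entropy numbers; Strong convergence

## 1 Introduction

In signal recovery and control, one often knows much more about the solution than about the operator that defines it. The solution may be smooth, sparse or of bounded variation, while the operator is available only through evaluations. This paper measures the value of such knowledge.

Let $\mathcal E$ be an infinite-dimensional real Hilbert space, $\mathcal D\subset\mathcal E$ a nonempty closed convex set, and $\mathcal N:\mathcal E\to\mathcal E$ a monotone $L$-Lipschitz operator. Our first problem is

$$\text{find }\varpi^*\in\mathcal D\text{ with }\langle\mathcal N\varpi^*,r-\varpi^*\rangle\ge0\quad\forall r\in\mathcal D.\tag{VIP}$$

We write $\mathrm{VI}(\mathcal D,\mathcal N)$ for its solution set. Standard solvers are the extragradient method [9] and Tseng's variant [28],

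$$r_k=P_{\mathcal D}(s_k-\hbar\mathcal Ns_k),\qquad s_{k+1}=r_k+\hbar(\mathcal Ns_k-\mathcal Nr_k).\tag{1.1}$$

Our second problem concerns a nonexpansive mapping $\mathcal M:\mathcal E\to\mathcal E$:

$$\text{find }\varpi^*\text{ with }\mathcal M\varpi^*=\varpi^*.\tag{FP}$$

Halpern's iteration [8] converges strongly for (FP) by pulling every iterate toward an anchor. If a solution lies in a given ball, anchored methods reach residual $O(1/k)$ for both problems [5, 11, 13], and this order is optimal [23].

Kumam, ur Rehman and Kumam [10] seek efficient, strongly convergent methods for common solutions of (VIP) and a demicontractive fixed-point problem. They shrink an inertial point toward the origin before each extragradient step. In all four of their test problems, the intended solution is the origin itself. The shrinkage therefore carries correct information about the solution, whatever the operators are. This suggests a question.

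> *If a solution is known to lie in a convex set $\mathcal K$, and nothing more is assumed about the operator, how fast can the residual be reduced?*

We answer it for (VIP) and for (FP), for deterministic methods and every nonempty bounded closed convex $\mathcal K$. Let $\Delta_k$ be the best residual that can be guaranteed with $k$ oracle calls. Let $\alpha_n$ and $e_n$ be the shattering margins and entropy numbers of $\mathcal K$, defined in Sect. 2. Theorem 3.8 gives

$$\sup\{\beta:\Delta_k=O(k^{-\beta})\}=\tfrac12+\sup\{\gamma:\alpha_n=O(n^{-\gamma})\}.\tag{1.2}$$

Theorem 3.7 gives, for $s>1/2$,

$$\Delta_k=O(k^{-s-1})\iff e_n=O(n^{-s}).\tag{1.3}$$

For example, in $L^2([0,1])$, the setting of the last two experiments of [10], a known bound on the BV norm of a solution improves the optimal residual from $k^{-1}$ to $k^{-2}$.

The closest work concerns optimization with mismatched geometry. Bullins, Guzmán, Martínez-Rubio and Molina [4] bound the complexity of Lipschitz convex minimization from above by sequential fat-shattering. Their oracle lower bounds use the nonsequential dimension, and their rates for $\ell_p$ and Sobolev balls stop at $1/k$. Efficient and smooth versions for $\ell_p$ balls appear in [16, 17]. Loginov et al. [14] use extragradient steps as deep cuts. For monotone variational inequalities over polytopes in an $\ell_1$ ball, they obtain a weak gap of order $k^{-2}$, up to logarithms of $k$ and of the dimension.

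Here the error is the residual, the feasible set is unrelated to $\mathcal K$, and the upper and lower bounds involve the same invariant for every $\mathcal K$. To our knowledge, (1.2) and (1.3) are new.

Section 2 collects definitions and known facts. Section 3 contains the algorithms and proofs, and Sect. 4 works out three examples.

## 2 Preliminaries

We write $\mathbb B$ for the closed unit ball and $N_{\mathcal D}$ for the normal cone. The letter $C$ denotes constants that may change from line to line. The residuals of (VIP) and (FP) are, respectively,

$$\operatorname{res}(x)=\|x-P_{\mathcal D}(x-\hbar\mathcal Nx)\|\quad\text{with }\hbar=\frac1{4L},\qquad\text{and}\qquad\|x-\mathcal Mx\|.$$

If $v\in\hbar\mathcal Nx+N_{\mathcal D}x$, then $\operatorname{res}(x)\le\|v\|$.

We use two standard facts [1]. The sum of $N_{\mathcal D}$ and a continuous monotone operator on $\mathcal E$ is maximally monotone. A nonexpansive map on a subset of $\mathcal E$ has a nonexpansive extension to $\mathcal E$ (Kirszbraun–Valentine).

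**Definition 2.1** A *method* is deterministic, knows $\mathcal K$ and $L$, makes at most $k$ adaptive calls to $\mathcal N$ or $P_{\mathcal D}$, and outputs a point. Other computation is free. Let $\Delta_k^{\rm VI}(\mathcal K)$ be the infimum, over methods, of the worst residual over all problems (VIP) with a solution in $\mathcal K$. Define $\Delta_k^{\rm FP}(\mathcal K)$ likewise, with calls to $\mathcal M$.

Taking $\mathcal D=\mathcal E$, $\mathcal N=I-\mathcal M$ and $L=2$ shows that

$$\Delta_k^{\rm FP}\le8\Delta_k^{\rm VI}.\tag{2.1}$$

**Definition 2.2** Let $\mathcal K\subset\mathcal E$ be bounded and $n\ge1$.

1. An *$\alpha$-tree* in $\mathcal K$ is a complete binary tree with a point of $\mathcal K$ at each leaf and a pair $(a,\theta)$, $\|a\|=1$, at each inner node. The leaves $p$ below the right child of that node must satisfy $\langle a,p\rangle\ge\theta+\alpha$. Those below the left child must satisfy $\langle a,p\rangle\le\theta-\alpha$. The *shattering margin* $\alpha_n(\mathcal K)$ is the supremum of the $\alpha\ge0$ admitting an $\alpha$-tree of depth $n$. It inverts the sequential fat-shattering dimension of [25].
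2. The *entropy number* $e_n(\mathcal K)$ is the infimum of the radii with which $2^{n-1}$ balls cover $\mathcal K$.
3. The number $b_n(\mathcal K)$ is the supremum of the $r$ such that, for some $n$-dimensional subspace $H$, the set $P_H\mathcal K$ contains a ball of $H$ of radius $r$.

Inscribing a cube in that ball gives

$$b_n\le\sqrt n\,\alpha_n.\tag{2.2}$$

Suppose points $x_1,\dots,x_n$ are presented one at a time. We can descend an $\alpha$-tree, always moving to the side opposite to $x_t$ and announcing $a_t=\pm a$ accordingly. The final leaf $p$ satisfies

$$\langle a_t,x_t-p\rangle\ge\alpha\quad(1\le t\le n).\tag{2.3}$$

With $x_1=0$ and $x_{t+1}=x_t-\alpha a_t$, each step lowers $\|x_t-p\|^2$ by at least $\alpha^2$. Hence $\alpha_n=O(n^{-1/2})$ for every bounded set.

**Lemma 2.3** *Let $G$ be a standard Gaussian vector in $\mathbb R^d$, let $Q\subset\mathbb R^d$ be nonempty, compact and convex, and put $w(Q)=\mathbb E\max_{q\in Q}\langle G,q\rangle$.*

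1. (Grünbaum's inequality [15]) *A half-space whose boundary contains the mean of a log-concave probability density has mass between $1/e$ and $1-1/e$.*
2. (Šidák [27]) *For unit vectors $a_1,\dots,a_k$, we have $\mathbb P(\max_t|\langle a_t,G\rangle|\le2)\ge0.954^k$.*
3. (McMullen [18], see also [29]) *For $\sigma>0$,*
$$(2\pi\sigma^2)^{-d/2}\int e^{-\operatorname{dist}(x,Q)^2/2\sigma^2}dx\le e^{w(Q)/\sigma}.$$
4. (Dudley [7]) *If $N(Q,\varepsilon)$ is the covering number, then $w(Q)\le C\int_0^{\operatorname{diam}Q}\sqrt{\log N(Q,\varepsilon)}\,d\varepsilon$.*

**Lemma 2.4** *Let $Q\subset\mathbb R^N$ be nonempty, compact and convex.*

1. (Pisier [24, Theorem 7.13]) *Let $Q=-Q$ have interior points and let $\kappa>1/2$. There is a centered ellipsoid $\Omega$ such that, for each $1\le l\le N$, some subspaces $X,Y$ with $\dim X<l$ and $\operatorname{codim}Y<l$ satisfy*
$$\Omega\subset X+C_\kappa(N/l)^\kappa Q,\qquad Q\cap Y\subset C_\kappa(N/l)^\kappa\Omega.$$
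2. (Carl [6]) *Let $Q=-Q$ and $c_i(Q)=\inf_{\operatorname{codim}Y<i}\max_{x\in Q\cap Y}\|x\|$. For $t>0$, we have $n^te_n(Q)\le C_t\max_{i\le n}i^tc_i(Q)$.*
3. (Rogers–Shephard [26]) *$\operatorname{vol}(Q-Q)\le4^N\operatorname{vol}Q$.*

**Lemma 2.5** *If affine functions $f_1,\dots,f_m$ satisfy $\min_if_i\le c$ on a nonempty convex set $U$, then some convex combination of them is at most $c$ on $U$.*

*Proof* Separate the convex set $\{(f_i(u))_i:u\in U\}$ from $(c,\infty)^m$. □

A *predictor* reads unit vectors $a_1,\dots,a_T$ and outputs a number after each one. The next lemma is the classical perceptron argument.

**Lemma 2.6** *Let $M=\lfloor R^2/\delta^2\rfloor$. There is a family of at most $\binom{2T+M}{M}$ predictors with the following property. For every input sequence and every $v\in R\mathbb B$, one of them outputs every $\langle a_i,v\rangle$ to within $\delta$.*

*Proof* To $z\in\mathbb Z^T$ with $\|z\|_1\le M$ associate the outputs $\langle a_i,v_i\rangle$, where $v_i=\delta\sum_{j\le i}z_ja_j$. Given $v$, build $z$ by adding $\pm\delta a_i$ to the current vector while its error on $a_i$ exceeds $\delta$. With the correct sign, each addition lowers the squared distance to $v$ by at least $\delta^2$. So there are at most $M$ additions. □

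## 3 Main results

The standing assumptions are as follows.

($\mathcal N$1) The set $\mathcal K\subset\mathcal E$ is nonempty, bounded, closed and convex.

($\mathcal N$2) The operator $\mathcal N:\mathcal E\to\mathcal E$ is monotone and $L$-Lipschitz.

($\mathcal N$3) The set $\mathrm{VI}(\mathcal D,\mathcal N)\cap\mathcal K$ is nonempty.

**Definition 3.1** A *$(k,\tau,R)$-rule* chooses points $x_1,\dots,x_k$ and receives an arbitrary unit vector $a_t$ after choosing $x_t$. It must guarantee that $\operatorname{dist}(x_t,\mathcal K)\le6R$ for all $t$, and that

$$\min_{t\le k}\langle a_t,x_t-u\rangle\le\tau\quad\text{for every }u\in\mathcal K+R\mathbb B.\tag{3.1}$$

The enlargement of $\mathcal K$ by $R\mathbb B$ lets us turn a gap estimate into a bound on the distance to an approximate solution. An anchored method then converts that distance into a residual.

**Algorithm 1** (Localized Anchored Extragradient Method)

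**STEP 0:** Take a $(k,\tau,R)$-rule and $\varsigma\in[0,1/4]$. Put $F=\hbar\mathcal N+\varsigma I$.

**STEP 1:** For $t=1,\dots,k$, obtain $x_t$ from the rule and compute

$$r_t=P_{\mathcal D}(x_t-Fx_t),\qquad g_t=x_t-r_t+Fr_t-Fx_t.$$

Give the rule a unit vector $a_t$ with $g_t=\|g_t\|a_t$.

**STEP 2:** Choose a probability vector $\lambda$ such that

$$\varphi(u):=\sum_t\lambda_t\Big[\langle g_t,r_t-u\rangle+\tfrac38\|x_t-r_t\|^2\Big]\le\frac{\tau^2}2\quad\text{on }\mathcal K+R\mathbb B.$$

Set $z_0=\sum_t\lambda_tr_t$ and $v_0=0$.

**STEP 3:** For $j=0,\dots,k-1$, compute

$$w_j=\frac{z_0+jz_j}{j+1},\qquad y_j=w_j-\frac j{j+1}v_j,\qquad z_{j+1}=P_{\mathcal D}(w_j-Fy_j),$$

$$v_{j+1}=w_j-z_{j+1}+Fz_{j+1}-Fy_j.$$

Output $z_k$.

The algorithm makes $6k$ oracle calls. STEP 1 uses (1.1) as a cut, in the spirit of [14]. STEP 2 computes an accuracy certificate in the sense of [21]. STEP 3, and the potential in Claim 3 below, come from the anchored methods of [5, 11].

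**Lemma 3.2** *Assume ($\mathcal N$1)–($\mathcal N$3). Let $p\in\mathrm{VI}(\mathcal D,\mathcal N)\cap\mathcal K$, and put*

$$A=F+N_{\mathcal D},\qquad\Theta=\tfrac12(\tau^2+\varsigma\|p\|^2),\qquad\Lambda=R+k\Theta/R.$$

*Then STEP 2 is feasible, $v_k\in Az_k$, $\|v_k\|\le27\Lambda/k$ and $\operatorname{dist}(z_k,\mathcal K)\le88\Lambda$. If $\varsigma>0$, then also*

$$\|z_k\|\le(\|p\|^2+\tau^2/\varsigma)^{1/2}+81\Lambda.$$

*In particular, the existence of a $(k,\tau,R)$-rule implies*

$$\Delta_{6k}^{\rm VI}\le27\,(R/k+\tau^2/R).\tag{3.2}$$

*Proof* The operator $F$ is monotone and $\frac12$-Lipschitz. The characterization of the projection gives $g_t\in Ar_t$, and $v_j\in Az_j$ for $j\ge1$.

**Claim 1: STEP 2 is feasible.** Put $d_t=x_t-r_t$. Since $\|g_t-d_t\|\le\frac12\|d_t\|$,

$$\langle g_t,d_t\rangle\ge\tfrac12\|g_t\|^2+\tfrac38\|d_t\|^2.$$

So the $t$-th bracket in STEP 2 is at most $\langle g_t,x_t-u\rangle-\frac12\|g_t\|^2$. For $u\in\mathcal K+R\mathbb B$, (3.1) supplies a $t$ for which this is at most $\tau\|g_t\|-\frac12\|g_t\|^2\le\tau^2/2$. Apply Lemma 2.5.

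**Claim 2: The point $\bar u=(I+kA)^{-1}z_0$ satisfies $d:=\|z_0-\bar u\|\le3\Lambda$.** Monotonicity of $\hbar\mathcal N+N_{\mathcal D}$ gives

$$\langle g_t,r_t-p\rangle\ge\varsigma\langle r_t,r_t-p\rangle\ge\tfrac\varsigma2(\|r_t\|^2-\|p\|^2).$$

Put $\bar g=\sum_t\lambda_tg_t$. The maximum of $\varphi$ on $p+R\mathbb B$ is $\varphi(p)+R\|\bar g\|$. Hence

$$R\|\bar g\|+\tfrac38\sum_t\lambda_t\|d_t\|^2+\tfrac\varsigma2\|z_0\|^2\le\Theta.\tag{3.3}$$

We have $k\Theta\le\Lambda^2/4$, and so $2\sqrt\Theta\le\Lambda$. By convexity and (3.3),

$$\operatorname{dist}(z_0,\mathcal K)\le6R+2\sqrt\Theta\le7\Lambda.\tag{3.4}$$

Let $\bar v=(z_0-\bar u)/k\in A\bar u$. Monotonicity of $A$ yields

$$\frac{d^2}k=\sum_t\lambda_t\langle\bar v,r_t-\bar u\rangle\le\varphi(\bar u)\le\Theta+\|\bar g\|\operatorname{dist}(\bar u,\mathcal K)\le\Theta+\frac\Theta R\big(d+6R+2\sqrt\Theta\big).$$

Thus $d^2\le\frac74\Lambda^2+\Lambda(d+\Lambda)$, which forces $d\le3\Lambda$.

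**Claim 3: With $V_j=jv_j$ and $Z_j=z_j-z_0$, we have $\Psi_j:=\frac12\|V_j\|^2+\langle V_j,Z_j\rangle\le0$.** Put $E_j=(j+1)(Fz_{j+1}-Fy_j)$ and $D_j=V_{j+1}-V_j$. STEP 3 gives

$$(j+1)Z_{j+1}=jZ_j+E_j-V_{j+1},\qquad(j+1)(z_{j+1}-y_j)=E_j-D_j.\tag{3.5}$$

Therefore $\|E_j\|\le\frac12\|E_j-D_j\|$. This implies $\|E_j\|\le\|D_j\|$ and $2\langle E_j,D_j\rangle\le\|D_j\|^2$. Now

$$\begin{aligned}0&\le\langle V_{j+1},j(Z_{j+1}-Z_j)\rangle-\langle V_j,(j+1)(Z_{j+1}-Z_j)\rangle\\&=\langle V_j,Z_j\rangle-\langle V_{j+1},Z_{j+1}\rangle+\langle D_j,E_j-V_{j+1}\rangle\\&=\Psi_j-\Psi_{j+1}+\langle D_j,E_j\rangle-\tfrac12\|D_j\|^2\le\Psi_j-\Psi_{j+1}.\end{aligned}$$

The first line is monotonicity for $j\ge1$ and is trivial for $j=0$. Since $\Psi_0=0$, the claim follows.

**Claim 4: $m:=\max_{j\le k}\|V_j\|\le9d$.** Summing the first identity in (3.5) gives $\|Z_j\|\le3m$. For $1\le j\le k$, Claim 3 and monotonicity give

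$$\tfrac12\|V_j\|^2\le\langle V_j,z_0-\bar u\rangle+j\langle\bar v,\bar u-z_j\rangle\le md+d(d+3m).$$

So $m^2\le8md+2d^2$, and $m\le9d$.

Consequently $\|v_k\|\le27\Lambda/k$ and $\|z_k-z_0\|\le81\Lambda$. The other estimates follow from (3.3) and (3.4). Taking $\varsigma=0$ gives (3.2). □

We now construct rules. The first is the center-of-gravity method of Levin [12] and Newman, with volume replaced by the measure that defines the Wills functional. The relation of that functional to metric entropy is studied in [20].

Let $Q\subset\mathcal K$ be compact, convex and finite-dimensional, and let $\sigma>0$. Put $f=\operatorname{dist}(\cdot,Q)^2/2\sigma^2$. On any finite-dimensional subspace $V\supset Q$, let $\nu$ be the measure with the log-concave density $(2\pi\sigma^2)^{-\dim V/2}e^{-f}$.

**Algorithm 2** (Barycenter Rule)

**STEP 1:** At time $t$, put $V=\operatorname{span}(Q,a_1,\dots,a_{t-1})$ and

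$$S_t=\{x\in V:\langle a_j,x-x_j\rangle\le0\text{ for all }j<t\}.$$

**STEP 2:** Let $x_t$ be the barycenter of $\nu$ restricted to $S_t$.

**Lemma 3.3** *Put $R=\sigma\sqrt k/4$. Suppose that $\mathcal K\subset Q+R\mathbb B$, and that $Q$ is a union of at most $e^{k/8}$ compact convex sets $Q_i$ with $w(Q_i)\le k\sigma/8$. Then Algorithm 2 is a $(k,8R/\sqrt k,R)$-rule.*

*If $e_n(\mathcal K)=O(n^{-s})$ with $s>1/2$, these hypotheses can be met for every $k$ with $R=Ck^{-s}$.*

*Proof* Enlarging $V$ multiplies $\nu$ by a centered Gaussian probability measure in directions on which the existing cuts do not depend. It changes neither masses nor barycenters. We may therefore work in one space $V$ containing $Q$, all the $a_t$, and a given $u\in\mathcal K+R\mathbb B$. By Lemma 2.3(3), applied to each $Q_i$, the total mass $W$ of $\nu$ is at most $e^{k/4}$.

Suppose that $\langle a_t,x_t-u\rangle>2\sigma$ for all $t$. Then $S_{k+1}\supset u+S$, where $S=\{y:\max_t|\langle a_t,y\rangle|\le2\sigma\}$. Choose $q\in Q$ with $\|u-q\|\le2R$. The measure $\nu$ dominates the law of $q+\sigma G$. Symmetry of $S$ and Lemma 2.3(2) give

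$$\nu(S_{k+1})\ge e^{-\|u-q\|^2/2\sigma^2}\,\mathbb P(\sigma G\in S)\ge(0.954\,e^{-1/8})^k>0.84^k.$$

But Lemma 2.3(1) gives $\nu(S_{k+1})\le(1-1/e)^ke^{k/4}<0.82^k$. Hence (3.1) holds with $\tau=2\sigma=8R/\sqrt k$.

Next, let $h$ be the $\nu$-average of $x-P_Qx$ over $S_t$. Then $x_t-h\in Q$. The gradient $\nabla f=(I-P_Q)/\sigma^2$ is $\sigma^{-2}$-Lipschitz, so

$$f(x-h)\le f(x)-\langle\nabla f(x),h\rangle+\|h\|^2/2\sigma^2.$$

Integrating $e^{-f(x-h)}$ and applying Jensen's inequality on $S_t$ gives $W\ge\nu(S_t)e^{\|h\|^2/2\sigma^2}$. Lemma 2.3(1) gives $\nu(S_t)\ge e^{-k}W$. Thus $\operatorname{dist}(x_t,\mathcal K)\le\|h\|\le\sigma\sqrt{2k}\le6R$.

For the last assertion, cover $\mathcal K$ by $2^{\lceil k/8\rceil-1}\le e^{k/8}$ closed balls of radius $\delta=O(k^{-s})$. For any choice of $Q$, let the $Q_i$ be its nonempty intersections with these balls. Since $\log N(Q_i,\varepsilon)\le C\varepsilon^{-1/s}$ and $s>1/2$, Lemma 2.3(4) gives

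$$w(Q_i)\le C\delta^{1-1/(2s)}\le C_1k^{1/2-s},$$

with $C_1$ independent of $Q$ and $k$. Take $\sigma=8C_1k^{-1/2-s}$, and let $Q$ be the convex hull of a finite $R$-net in $\mathcal K$. □

The second rule handles large sets, including noncompact ones. Its proof follows the minimax and symmetrization approach of [4, 25], and uses the expert construction of [2]. For $\gamma\ge1/2$ put

$$\varepsilon_k=\begin{cases}k^{-\gamma},&\gamma\ne1,\\k^{-1}\log^2(ek),&\gamma=1.\end{cases}\tag{3.6}$$

**Lemma 3.4** *Suppose that $\alpha_n(\mathcal K)\le Bn^{-\gamma}$ for all $n$, where $B>0$ and $1/2\le\gamma\le1$. Then there is $C$ such that a $(k,C\varepsilon_k,B\varepsilon_k\sqrt k)$-rule exists for every $k$.*

*Proof* Put $R=B\varepsilon_k\sqrt k$, $\delta_0=4B\varepsilon_k$ and $U=\mathcal K+R\mathbb B$. The set $U$ is convex and weakly compact, and its diameter is bounded uniformly in $k$.

Fix $\tau>0$. Call $S\subset U$ *$0$-resistant* if it is nonempty. Call it *$(j+1)$-resistant* if, for every $x\in U$, some unit vector $a$ makes $\{u\in S:\langle a,x-u\rangle\ge\tau\}$ $j$-resistant.

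If $U$ is not $k$-resistant, we can choose each $x_t\in U$ so that no point survives all $k$ cuts. This is a $(k,\tau,R)$-rule. It therefore suffices to assume that $U$ is $k$-resistant and to prove that $\tau\le C\varepsilon_k$.

**Claim 1: The cuts can be randomized.** Let $S$ be $(j+1)$-resistant. Consider the pairs $(a,\theta)$, $\|a\|=1$, for which $\{u\in S:\langle a,u\rangle\le\theta\}$ is $j$-resistant. The weakly open sets $\{x:\langle a,x\rangle-\theta>\tau/2\}$ cover $U$. A finite subcover and Lemma 2.5 give a finitely supported distribution on these pairs with

$$\mathbb E(\langle a,x\rangle-\theta)\ge\tau/2\quad\forall x\in U.$$

Start from $U$. In each of $k$ rounds, draw two independent pairs from the current distribution. Then toss a fair coin to select one of them, and cut with it. At the end choose a surviving point $u$ as a function of the selected pairs only.

Given the selected pairs, each unselected pair still has the distribution of its round. Its half-space meets $U$, so $\langle a,u\rangle-\theta\le\operatorname{diam}U$. Let $X_\delta$ count the unselected pairs with $\langle a,u\rangle-\theta>\delta$. Then

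$$\frac{k\tau}2\le k\delta_0+\int_{\delta_0<\delta<\operatorname{diam}U}\mathbb EX_\delta\,d\delta.\tag{3.7}$$

**Claim 2: Let $M=\lfloor16R^2/\delta^2\rfloor$ and $d=\lfloor(4B/\delta)^{1/\gamma}\rfloor$. Then**

$$\mathbb EX_\delta\le2+\log_2N_\delta,\qquad N_\delta=\binom{4k+M}M\sum_{i\le d}\binom{2k}i.$$

We construct at most $N_\delta$ experts. Each reads the $2k$ pairs in the order drawn and labels each pair $+$ or $-$ on reading it. The *rank* of a subset of $\mathcal K$ is the largest depth of a $\delta/4$-tree in it, and the empty set has rank $-1$. The rank of $\mathcal K$ is at most $d$.

An expert consists of a predictor from Lemma 2.6, with $T=2k$ and accuracy $\delta/4$, and a set $J$ of at most $d$ times. It stores a set $S$, initially $\mathcal K$. On reading $(a,\theta)$ with prediction $\pi$, it forms

$$S^\pm=\{p\in S:\pm(\langle a,p\rangle+\pi-\theta-\delta/2)\ge\delta/4\}.$$

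Its default label is the sign of the part with larger rank, ties being broken in a fixed way. If $S\ne\emptyset$, the other part has smaller rank than $S$, since otherwise two trees could be joined into a deeper one. At times outside $J$, the expert outputs the default label and keeps $S$. At times in $J$, it outputs the other label and replaces $S$ by the other part.

Write $u=p+v$ with $p\in\mathcal K$ and $\|v\|\le R$. Take a predictor that is accurate for $v$. Define $J$ recursively as the times when $p$ lies in the nondefault part. Then $p$ stays in $S$ and the rank falls at each time in $J$, so $|J|\le d$. This expert outputs $-$ whenever $\langle a,u\rangle\le\theta$, and $+$ whenever $\langle a,u\rangle>\theta+\delta$.

Thus $X_\delta\ge j$ implies that some expert labels every selected pair $-$ and uses a $+$ in at least $j$ rounds. The labels of a round are fixed before its coin is tossed. For a fixed expert, this event therefore has probability at most $2^{-j}$. Summing $\min(1,N_\delta2^{-j})$ over $j\ge1$ proves the claim.

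**Claim 3: The integral in (3.7) is $O(k\varepsilon_k)$.** The constant $2$ contributes $O(1)$. Put $y=\delta/\delta_0\ge1$. Then $M\le ky^{-2}$, so

$$\log\binom{4k+M}M\le ky^{-2}\log(5ey^2).$$

This contributes $O(k\delta_0)$. If $\gamma<1$, then $d\le ky^{-1/\gamma}$, and

$$\log\sum_{i\le d}\binom{2k}i\le ky^{-1/\gamma}\log(2ey^{1/\gamma}).$$

This also contributes $O(k\delta_0)$. If $\gamma=1$, the same logarithm is at most $(4B/\delta)\log(2k+1)$, which contributes $O(\log^2(ek))$.

Now (3.7) gives $\tau\le C\varepsilon_k$. □

For $\gamma>1$ we pass from margins to entropy. The next lemma is a variant of the Milman–Pisier comparison of entropy and volume numbers [19], proved by the halving argument familiar from [24].

**Lemma 3.5** *Assume ($\mathcal N$1), and let $1/2<\beta\le t$. Then*

$$e_n(\mathcal K)\le C_{\beta,t}\sup_{i\ge1}\min\{(i/n)^\beta,(i/n)^t\}\,b_i(\mathcal K).$$

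*Proof* Put $\psi(i)=\max\{(n/i)^\beta,(n/i)^t\}$. Then $i^\beta\psi(i)$ is nonincreasing and $i^t\psi(i)$ is nondecreasing. Assuming $b_i\le B\psi(i)$ for all $i$, we prove $e_i\le CB\psi(i)$ for all $i$, with $C$ depending only on $\beta$ and $t$. The case $i=n$ is the assertion. Fix $\kappa\in(1/2,\beta)$.

**Claim 1: The bound holds when $\mathcal K=-\mathcal K$.** First suppose that $\mathcal K$ has interior points. Let $V$ be a subspace whose dimension $N$ is divisible by 4. Apply Lemma 2.4(1) to $P_V\mathcal K$, and let $\rho$ be the $(N/2)$-th largest semiaxis of $\Omega$.

Taking $l=N/4$ gives $\Omega\subset X+CP_V\mathcal K$. The span of the $N/2$ longest axes contains a subspace of dimension $N/4$ orthogonal to $X$. Projecting onto it shows that $\rho\le Cb_{N/4}$.

Let $V'$ be the span of the remaining axes. For each $l\le N$, the second inclusion in Lemma 2.4(1) gives fewer than $l$ homogeneous linear conditions on $x\in P_V\mathcal K$ that force

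$$\|P_{V'}x\|\le C(N/l)^\kappa b_{N/4}.$$

Now let $m$ and $\dim V\ge4m$ be powers of two. Apply this construction to $V$, then to $V\ominus V'$, and so on, until a subspace of dimension $2m$ remains. At the stage $N=2^{j+2}m$ use $l=\lceil m/(j+1)^2\rceil$. Also require orthogonality to the remaining subspace. There are fewer than $4m$ conditions in all, so

$$c_{4m}(P_V\mathcal K)\le C\sum_{j\ge0:\ 2^{j+2}m\le\dim V}\big(2^j(j+1)^2\big)^\kappa\,b_{2^jm}.\tag{3.8}$$

If $\mathcal K$ has no interior points, apply (3.8) to $\mathcal K+\eta\mathbb B$, which adds $\eta$ to each $b_i$, and let $\eta\to0$. If $\dim V<4m$, the left side of (3.8) is zero.

Since $\kappa<\beta$, the right side of (3.8) is at most $CB\psi(m)$. Also $c_1(P_V\mathcal K)\le b_1$. Hence $c_i(P_V\mathcal K)\le CB\psi(i)$ for all $i$, and Lemma 2.4(2) gives $e_i(P_V\mathcal K)\le CB\psi(i)$. Every finite subset of $\mathcal K$ lies in such a $V$. Comparing separated sets with coverings gives $e_i(\mathcal K)\le2\sup_Ve_i(P_V\mathcal K)$, which proves the claim.

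**Claim 2: In general, $b_i(\mathcal K-\mathcal K)\le CB\psi(i)$.** Let $\dim H=i$ and $Q=P_H\mathcal K$, and suppose that $Q-Q$ contains a ball of $H$ of radius $r>0$. We have

$$\int_{2Q}\operatorname{vol}(Q\cap(y-Q))\,dy=(\operatorname{vol}Q)^2.$$

So $Q$ contains a translate of a symmetric convex body $Q'$ with $\operatorname{vol}Q'\ge2^{-i}\operatorname{vol}Q$.

The support function of $Q'$ depends only on the component in $H$, so subspaces of $H$ suffice in computing $b_j(Q')$. Hence $b_j(Q')\le b_j(\mathcal K)$ for all $j$, and Claim 1 gives $e_i(Q')\le CB\psi(i)$. Comparing volumes and using Lemma 2.4(3), we obtain $r\le16e_i(Q')$.

Finally, apply Claim 1 to $\mathcal K-\mathcal K$, which contains a translate of $\mathcal K$. □

We turn to lower bounds. Part (a) below is the classical resisting-oracle chain [22, 23]. Part (b) builds such a chain from an arbitrary tree, whose directions may be far from orthogonal and may depend on the branch.

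**Lemma 3.6** *Let $\mathcal K\subset\Gamma\mathbb B$ and $k\ge1$.*

(a) *$\Delta_k^{\rm FP}\ge b_{2k+2}/(k+1)$.*

(b) *If $\alpha>0$, $\mathcal K$ contains an $\alpha$-tree of depth $n$, and $n\ge6(k+1)\log_2(10n\Gamma/\alpha)$, then*

$$\Delta_k^{\rm FP}\ge\frac{\alpha}{6\sqrt{k+1}}.$$

*Proof* Put $m=k+1$. We may assume that the method makes exactly $k$ queries $x_1,\dots,x_k$. Let $x_m$ be its output. After seeing $x_t$, we shall choose a unit vector $u_t$ orthogonal to $x_1,\dots,x_t$ and $u_1,\dots,u_{t-1}$. For $b>0$ and $q\in(0,1]$, write $\xi_i=\langle x,u_i\rangle$ and define

$$\mathcal Mx=x+(b-\xi_1)u_1+\sum_{i=2}^m(q\xi_{i-1}-\xi_i)u_i.$$

At $x=x_t$ the terms with $i>t$ vanish. So $\mathcal Mx_t$ can be returned before the later vectors are chosen.

Let $P$ be the projection onto $\operatorname{span}(u_1,\dots,u_m)$. On this span, $\mathcal M$ is $q$-Lipschitz and fixes $\tilde p=\sum_ibq^{i-1}u_i$. It leaves the orthogonal component unchanged. At $x=x_m$, the coefficients of $\mathcal Mx-x$, weighted by $q^{m-i}$, add up to $bq^{m-1}$. Hence

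$$\|x_m-\mathcal Mx_m\|\ge bq^{m-1}/\sqrt m.\tag{3.9}$$

(a) Suppose that $\dim H=2m$ and that $P_H\mathcal K$ contains a ball of radius $r$. After translating the problem, this ball is centered at $0$. Each $u_t$ is subject to at most $2m-1$ linear conditions, so it can be chosen in $H$. Take $q=1$ and $b=r/\sqrt m$. Some $p\in\mathcal K$ has $P_Hp=\tilde p$, and this $p$ is fixed by $\mathcal M$. By (3.9) the residual is at least $r/m$.

(b) Note that $\alpha\le\Gamma$ and $m\le n$. Take

$$q=1-1/m,\qquad b=\alpha/2,\qquad\eta=\alpha/(24m^{3/2}).$$

We maintain a set of leaves, initially all $2^n$, and an orthonormal list with span $V$, initially empty. To *record* a unit vector $w\perp V$ means to add it to the list and to keep only the leaves $p$ whose values $\langle w,p\rangle$ lie in one interval of length $\eta$. We can always keep a fraction at least $\eta/(3\Gamma)$.

**Claim 1: Among any $N\ge2$ leaves, some node has at least $N/(2n)$ below each child.** Descend from the root, always to the child containing more of these leaves. The $n$ discarded subtrees contain $N-1$ of them in total. One contains at least $(N-1)/n$, and its sibling contains no fewer.

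**Claim 2: The $u_t$ can be chosen so that some leaf $p$ satisfies $\|Pp-\tilde p\|\le2\eta\sqrt m$.** In round $t$, first record one vector so that $x_t\in V$. Then take a node $(a,\theta)$ given by Claim 1 for the remaining leaves, and put $a'=a-P_Va$.

Three vectors will be recorded in each round. So any two remaining leaves satisfy $\|P_V(p-p')\|\le\eta\sqrt{3m}\le\alpha$. If $p$ is below the right child and $p'$ below the left, it follows that $\langle a',p-p'\rangle\ge\alpha$.

Consequently, either $\langle a',\cdot\rangle\ge b$ on all remaining right leaves, or $\langle a',\cdot\rangle\le-b$ on all remaining left leaves. Keep only that side. One of the unit vectors $w=\pm a'/\|a'\|$ is then orthogonal to $V$ and satisfies $\langle w,p\rangle\ge b$ on all kept leaves.

Record $w$, and then any further unit vector $w'$ orthogonal to the list. Fix a remaining leaf $p_0$. Its projection onto $\operatorname{span}(w,w')$ has norm at least $b$. So this plane contains a unit vector $u_t$ with $\langle u_t,p_0\rangle=bq^{t-1}$. This vector has the required orthogonality, and every remaining leaf satisfies

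$$|\langle u_t,p\rangle-bq^{t-1}|\le2\eta.$$

One round divides the number of leaves by at most $2n(3\Gamma/\eta)^3\le(10n\Gamma/\alpha)^6$. By the hypothesis on $n$, at least two leaves are available at each use of Claim 1, and a leaf survives all $m$ rounds.

**Claim 3: The answers come from a nonexpansive map that fixes $p$.** For every $t$ we have $\|Px_t-\tilde p\|\ge bq^{m-1}\ge b/e$, since $x_t\perp u_m$. Also $b/(em)\ge4\eta\sqrt m$. Therefore

$$\|P(\mathcal Mx_t-p)\|\le q\|Px_t-\tilde p\|+2\eta\sqrt m\le\|Px_t-\tilde p\|-2\eta\sqrt m\le\|P(x_t-p)\|.$$

Hence $\|\mathcal Mx_t-p\|\le\|x_t-p\|$. The assignment $x_t\mapsto\mathcal Mx_t$ $(t\le m)$, $p\mapsto p$ is thus nonexpansive, and it extends to $\mathcal E$. On this extension the method makes the same queries and outputs $x_m$. By (3.9) its residual is at least $\alpha/(2e\sqrt m)$. □

**Theorem 3.7** *Assume ($\mathcal N$1), and let $s>1/2$. The following are equivalent:*

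(i) *$\Delta_k^{\rm VI}(\mathcal K)=O(k^{-s-1})$;*

(ii) *$\Delta_k^{\rm FP}(\mathcal K)=O(k^{-s-1})$;*

(iii) *$e_n(\mathcal K)=O(n^{-s})$;*

(iv) *$\alpha_n(\mathcal K)=O(n^{-s-1/2})$.*

*Moreover, if $e_n(\mathcal K)\asymp n^{-s}$, then $\Delta_k^{\rm VI}\asymp\Delta_k^{\rm FP}\asymp k^{-s-1}$.*

*Proof* Under (iii), Lemma 3.3 gives rules with $R\asymp k^{-s}$ and $\tau\asymp k^{-s-1/2}$. Then (3.2) gives (i). Also (2.3) and (3.1) give $\alpha_k\le\tau$, which is (iv).

By (2.1), (i) implies (ii). Each of (ii) and (iv) implies $b_n=O(n^{-s})$, by Lemma 3.6(a) and (2.2) respectively. Lemma 3.5 with $\beta=t=s$ then gives (iii).

Suppose now that $e_n\asymp n^{-s}$. We have just seen that $b_i=O(i^{-s})$. Apply Lemma 3.5 with $1/2<\beta<s<t$. For a sufficiently large constant $J$, the indices $i\notin[n/J,Jn]$ contribute less than $e_n/2$ to its right side. Hence $b_i\ge cn^{-s}$ for some $i\in[n/J,Jn]$, with $c>0$ independent of $n$. Since $(b_i)$ is nonincreasing, $b_n\asymp n^{-s}$. Lemma 3.6(a) and (2.1) complete the proof. □

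**Theorem 3.8** *Assume ($\mathcal N$1). Let $\Delta_k$ be either $\Delta_k^{\rm VI}(\mathcal K)$ or $\Delta_k^{\rm FP}(\mathcal K)$, and let $\gamma\ge1/2$.*

(a) *If $\alpha_n=O(n^{-\gamma})$, then $\Delta_k=O(k^{-\gamma-1/2})$ for $\gamma\ne1$, and $\Delta_k=O(k^{-3/2}\log^2k)$ for $\gamma=1$.*

(b) *If $\Delta_k=O(k^{-\gamma-1/2})$, then $\alpha_n=O\big((n^{-1}\log n)^\gamma\big)$.*

*Consequently (1.2) holds, the value $+\infty$ being allowed.*

*Proof* (a) There are rules with

$$\tau_k\asymp\varepsilon_k,\qquad R_k\asymp\varepsilon_k\sqrt k.\tag{3.10}$$

For $\gamma\le1$ they come from Lemma 3.4. For $\gamma>1$ they come from Theorem 3.7 and Lemma 3.3, with $s=\gamma-1/2$. Now (3.2) and (2.1) give $\Delta_k=O(\varepsilon_k/\sqrt k)$.

(b) It suffices to treat large $n$ with $\alpha_n>n^{-\gamma}$. Put $\alpha=\alpha_n/2$, so that $\log(10n\Gamma/\alpha)=O(\log n)$. Lemma 3.6(b) applies with $k=\lfloor cn/\log n\rfloor$ for a small constant $c>0$. It gives $\alpha\le6\sqrt{k+1}\,\Delta_k^{\rm FP}=O(k^{-\gamma})$.

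Since $\alpha_n=O(n^{-1/2})$ always holds, (a) and (b) imply (1.2). □

**Theorem 3.9** *Assume ($\mathcal N$1)–($\mathcal N$3), and suppose that $\alpha_n(\mathcal K)=O(n^{-\gamma})$ with $\gamma>1/2$. Let $1\le\omega_k\to\infty$ with $\omega_k=O(\log k)$. Let $s_k$ be the output of Algorithm 1 with the rules (3.10) and $\varsigma=\min\{1/4,\omega_k\tau_k^2\}$. Then $s_k$ converges strongly to*

$$\varpi^*=P_{\mathrm{VI}(\mathcal D,\mathcal N)\cap\mathcal K}(0),$$

*and $\operatorname{res}(s_k)=O(\omega_k\varepsilon_k/\sqrt k)$, where $\varepsilon_k$ is given by (3.6).*

*Proof* Apply Lemma 3.2 with $p=\varpi^*$. For large $k$ we have $\varsigma=\omega_k\tau_k^2$, and $\Lambda=O(\omega_k\varepsilon_k\sqrt k)\to0$. Hence $\operatorname{dist}(s_k,\mathcal K)\to0$ and $\limsup\|s_k\|\le\|\varpi^*\|$.

The vector $v_k-\varsigma s_k$ belongs to $\hbar\mathcal Ns_k+N_{\mathcal D}s_k$. Its norm is

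$$O(\Lambda/k+\omega_k\varepsilon_k^2)=O(\omega_k\varepsilon_k/\sqrt k),$$

which proves the residual bound.

By maximal monotonicity, every weak cluster point of $(s_k)$ solves (VIP). It also lies in $\mathcal K$ and has norm at most $\|\varpi^*\|$, so it equals $\varpi^*$. Weak convergence together with $\limsup\|s_k\|\le\|\varpi^*\|$ gives strong convergence. □

Running the algorithm for $k=1,2,4,\dots$ removes the need to fix $k$ in advance, at a constant-factor cost in oracle calls.

## 4 Illustrations

In these examples $\Delta_k$ denotes either minimax residual.

*Example 4.1* (Smooth solutions) Let $(\phi_j)$ be orthonormal, let $s>0$, and put

$$\mathcal K=\Big\{\sum_jx_j\phi_j:\sum_jj^{2s}x_j^2\le1\Big\}.$$

Then $b_n\ge n^{-s}$, and it is classical that $e_n\asymp n^{-s}$. In Lemma 3.3 take $Q=\mathcal K\cap\operatorname{span}(\phi_1,\dots,\phi_k)$, so that $\mathcal K\subset Q+k^{-s}\mathbb B$. A piece of $Q$ inside a ball of radius $\delta=O(k^{-s})$ has $w(Q_i)\le\delta\sqrt k$. The hypotheses of that lemma therefore hold with $R=Ck^{-s}$. With (3.2) and Lemma 3.6(a), this gives

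$$\Delta_k\asymp k^{-s-1}\quad\text{for every }s>0.$$

For a ball of the periodic Sobolev space $H^r$ in $L^2([0,1]^d)$, the optimal residual is thus of order $k^{-1-r/d}$. The operator need not preserve smoothness, and need not be related to the Fourier basis.

*Example 4.2* (Solutions with jumps) Let $\mathcal K\subset L^2([0,1])$ consist of the functions having a representative with $\sup|u|+\operatorname{Var}(u)\le1$. Then $e_n\asymp1/n$ [3], and Theorem 3.7 gives $\Delta_k\asymp k^{-2}$.

*Example 4.3* (Sparse solutions) Let $\mathcal K$ be the unit ball of $\ell_p$ in $\ell_2$, with $1\le p<2$. Then $b_n\ge n^{1/2-1/p}$. We show that $\alpha_n=O((n^{-1}\log n)^{1/p})$; compare the finite-dimensional estimates in [4].

Take an $\alpha$-tree of depth $n\ge2$ with $\alpha\ge1/n$, and put $m=\lceil\alpha^{-p}\rceil$. Split a leaf into its $m$ largest coordinates and a tail. The tail has norm at most $m^{1/2-1/p}\le\alpha\sqrt m$. Along the path to this leaf, call a coordinate *seen* once some node vector exceeds $\alpha/(8m)$ in modulus there. At most $64nm^2/\alpha^2$ coordinates are ever seen.

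For each of the $m$ large coordinates that is seen, write down its position in the order of appearance, with ties broken by index, and its value to within $\alpha/(8m)$. Also write down a predictor from Lemma 2.6 for the tail, with accuracy $\alpha/4$. There are $n^{O(m)}$ such descriptions.

At each node of the path, the description determines the inner product of the node vector with the leaf to within $\alpha/2$. It therefore determines the whole path. So $2^n\le n^{O(m)}$, which is the required bound.

By (1.2) and (2.2), the optimal exponent is $1/p+1/2$. These sets all have $e_n\asymp1$, so entropy numbers alone cannot replace the margins in (1.2).

## 5 Conclusion

For deterministic methods, we have determined the optimal residual exponent of monotone Lipschitz variational inequalities, and of nonexpansive fixed-point problems, with a solution in an arbitrary known bounded closed convex set. Polynomial rates faster than $k^{-3/2}$ are characterized by entropy numbers without logarithmic loss. In the slower range, the converse in Theorem 3.8 loses a logarithmic factor, and so does the upper bound at $\gamma=1$.

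The bounds count oracle calls only. Algorithm 2 requires barycenters, and the rule of Lemma 3.4 is obtained by backward induction, so we make no claim about arithmetic cost. Randomized methods, general demicontractive mappings and the common-solution problem of [10] are not covered.
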